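# Piecewise Constant Optimal Value Functions and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

We show that a nonzero real Banach space fails the Radon–Nikodým property if and only if, for any given $m$, it carries a continuous quasi-convex inf-bounded function whose optimal value under Haar almost every system of $m$ linear equations is a step function of the right-hand side. If the space contains $c_0$ or $L_1[0,1]$, one function serves for all $m$.

2020 Mathematics Subject Classification: 46B22, 49K40, 54B20

## 1. Introduction

Let $X$ be a nonzero real Banach space, and let $Q(X)$ be the class of continuous functions $f:X\to\mathbb R$ that are quasi-convex and inf-bounded, that is, have convex and bounded sublevel sets. Write $v(f,A)=\inf_A f$. Chakrabarty and Shunmugaraj [8, Theorem 4.3] proved that $X$ is reflexive exactly when $v(f,\cdot)$ is continuous on the nonempty closed convex sets for all $f\in Q(X)$. Any of the Mosco, slice, bounded proximal and Attouch–Wets topologies may be used. In a nonreflexive space their proof exhibits one discontinuity, at a hyperplane supplied by James' theorem. Our aim is to find out how widespread and how severe the failure of continuity can be.

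We use the simplest constraints. For a bounded linear map $T:X\to\mathbb R^m$, put
$$v_T(b)=\inf\{f(x):Tx=b\},\qquad b\in T(X).$$
We call $v_T$ a *step function* if it takes only finitely many values on each bounded set. Given $m$ and a space without the Radon–Nikodým property (RNP), we construct $f\in Q(X)$ such that $v_T$ is a step function for all $T$ outside a Haar null set. No separability is assumed.

Section 3 establishes two limits on such an example. In every space, the maps $T$ for which $v_T$ is a step function form a meagre set. In a space with the RNP, the remaining maps never form a Haar null set. Section 4 supplies the convex sets that we need. The example, and the resulting characterization of the RNP, are in Section 5.

## 2. Notations and Preliminaries

We write $CC(X)$ for the nonempty closed convex subsets of $X$, $CCB(X)$ for the bounded ones, $B_X$ for the closed unit ball and $S_{X^*}$ for the dual unit sphere. The gap between two sets is $d(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$, and $\operatorname{lev}(f,\alpha)=\{f\le\alpha\}$. For a nonempty bounded $A\subseteq X$, let $\widetilde A$ be its weak* closure in $X^{**}$ and let $\sigma_A(x^*)=\sup x^*(A)$. The *slices* of $A$ are the sets
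$$S(A,x^*,\delta)=\{x\in A:x^*(x)>\sigma_A(x^*)-\delta\},\qquad x^*\in X^*,\ \delta>0.$$
The set of convex combinations of at most $k$ points of $\Omega$ is $\operatorname{co}_k\Omega$, and $\Delta_j$ is the set of probability vectors in $\mathbb R^j$. Finite-dimensional coordinate spaces carry the Euclidean norm, and we identify $L(X,\mathbb R^m)$ with $(X^*)^m$.

The slice topology on $CC(X)$ is generated by the functions $d(\cdot,B)$ with $B\in CCB(X)$. The Attouch–Wets topology is that of uniform convergence of distance functions on bounded sets. It is finer than the slice topology, and the bounded proximal topology lies between them [4]. For $x^*\ne0$, put $H(x^*,t)=\{x:x^*(x)=t\}$. The map $t\mapsto H(x^*,t)$ is Lipschitz for the Hausdorff distance. Hence a discontinuity of $v_{x^*}$ at $t$ is a discontinuity of $v(f,\cdot)$ at $H(x^*,t)$ in all three topologies. Value functions take their values in $[-\infty,\infty)$.

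**Lemma 2.1.** *Let $f\in Q(X)$. If $v_T$ is a step function, then $v_{x^*}$ is discontinuous for every nonzero $x^*\in T^*(\mathbb R^m)$.*

**Proof.** If $x^*=T^*\lambda$, then $v_{x^*}(t)=\inf\{v_T(b):b\in T(X),\ \langle\lambda,b\rangle=t\}$. The infimum is attained, because $v_T$ is a step function with bounded sublevel sets. So $v_{x^*}$ has countable range. It is not constant, since it tends to $\infty$ as $|t|\to\infty$. □

A subset of a Banach space is *Haar null* if it lies in a Borel set all of whose translates are null for some Radon probability measure [9, 12]. "Almost every" refers to these sets unless a measure is specified. Countable unions of Haar null sets are Haar null.

We shall use the following classical results.

* If $K\in CCB(X)$, the functionals attaining their supremum on $K$ are dense in $X^*$ (Bishop–Phelps [5]).
* If $X$ fails the RNP, there is $K\in CCB(X)$ whose slices have diameters bounded away from zero [7].
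* If $X$ has the RNP, each continuous weak* lower semicontinuous convex function on $X^*$ is Fréchet differentiable on a dense $G_\delta$ set (Collier [10]).
* Each nonempty relatively weakly open subset of $K\in CCB(X)$ contains a convex combination $\sum\lambda_iS_i$ of slices of $K$ (Bourgain's lemma [11, Lemma II.1]).
* In a weak* compact convex set, the weak* slices containing an extreme point form a neighbourhood base at that point (Choquet). If the set is the weak* closed convex hull of $A$, its extreme points lie in the weak* closure of $A$ (Milman).

## 3. Continuity of the Value Function at Hyperplanes

Fix $f\in Q(X)$ and write $L_\alpha=\operatorname{lev}(f,\alpha)$. Let $R(f)$ be the set of $x^*\in X^*$ such that
$$\sigma_{L_\alpha}(x^*)<\sigma_{L_\beta}(x^*)\quad\text{and}\quad\sigma_{L_\alpha}(-x^*)<\sigma_{L_\beta}(-x^*)$$
for all rational $\alpha,\beta$ with $v(f,X)<\alpha<\beta$. Since $L_\alpha\subseteq\operatorname{int}L_\beta$, the first inequality holds whenever $x^*\neq0$ attains its supremum on $L_\alpha$.

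**Theorem 3.1.** *The set $R(f)$ is a dense $G_\delta$ in $X^*$. If $x^*\in R(f)$, then $v(f,\cdot)$ is continuous in the slice topology on $CC(X)$ at every hyperplane $H(x^*,t)$.*

**Proof.** Each of the countably many inequalities defines an open set, which is dense by the Bishop–Phelps theorem. Baire's theorem gives the first assertion.

Let $H=H(x^*,t)$. Upper semicontinuity at $H$ follows from the continuity of $f$ and of the functions $A\mapsto d(x,A)$, $x\in H$. Lower semicontinuity is clear if $v(f,H)=v(f,X)$. Otherwise take rational $\alpha,\beta$ with $v(f,X)<\alpha<\beta<v(f,H)$. The convex set $L_\beta$ misses $H$, so after a change of signs we may assume $\sigma_{L_\beta}(x^*)\le t$. Then $\sigma_{L_\alpha}(x^*)<t$. Thus $\{A:d(A,L_\alpha)>0\}$ is a neighbourhood of $H$, and $v(f,\cdot)\ge\alpha$ on it. □

Under the RNP, averaging gives a statement about measures as well.

**Lemma 3.2.** *Let $X$ have the RNP, let $L\in CCB(X)$, and let $\mu$ be a Radon probability measure on $X^*$. For all $y^*$ in a residual subset of $X^*$, the functional $y^*+q$ is nonzero and attains its supremum on $L$ for $\mu$-almost every $q$.*

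**Proof.** Only countably many $y^*$ satisfy $\mu(\{-y^*\})>0$, and $\mu$ is carried by countably many norm compact sets. So it suffices to prove attainment for $\mu$-almost every $q$ in a given compact set $Z$. For simple Borel functions $u:Z\to L$, put
$$\Phi_u(y^*)=\int_Z(y^*+q)(u(q))\,d\mu(q),\qquad \Phi(y^*)=\int_Z\sigma_L(y^*+q)\,d\mu(q).$$
Partitioning $Z$ into small pieces shows that $\Phi=\sup_u\Phi_u$. Hence $\Phi$ is convex, Lipschitz and weak* lower semicontinuous. By Collier's theorem it is enough to consider a point $y^*$ where $\Phi$ is Fréchet differentiable.

Put $\varepsilon(u)=\Phi(y^*)-\Phi_u(y^*)$. The inequality
$$h\Big(\int_Zu\,d\mu\Big)\le\Phi(y^*+h)-\Phi(y^*)+\varepsilon(u),\qquad h\in X^*,$$
shows that $\int_Zu\,d\mu\to\Phi'(y^*)$ in norm as $\varepsilon(u)\to0$.

Choose $u_n$ with $\varepsilon(u_n)\to0$. For Borel $A\subseteq Z$, the function $w$ equal to $u_n$ on $A$ and to $u_p$ elsewhere satisfies $\varepsilon(w)\le\varepsilon(u_n)+\varepsilon(u_p)$. Hence $\int_A(u_n-u_p)\,d\mu\to0$ as $n,p\to\infty$. Therefore
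$$\nu(A)=\lim_n\int_Au_n\,d\mu\in\mu(A)L$$
defines a vector measure. By the RNP it has a Bochner density $u$, which takes values in $L$ almost everywhere because its averages do.

We have $\int_Z\psi(q)(u_n(q))\,d\mu\to\int_Z\psi(q)(u(q))\,d\mu$ for simple $\psi:Z\to X^*$. By uniform approximation this also holds for $\psi(q)=y^*+q$. Thus $\int_Z(y^*+q)(u(q))\,d\mu=\Phi(y^*)$, and $y^*+q$ attains its supremum at $u(q)$ for $\mu$-almost every $q\in Z$. □

**Theorem 3.3.** *Let $f\in Q(X)$ and $m\in\mathbb N$. The set $R(f)\times(X^*)^{m-1}$ is a dense $G_\delta$ in $L(X,\mathbb R^m)$, and $v_T$ is not a step function for any $T$ in it. If $X$ has the RNP, this set is not Haar null.*

**Proof.** The first assertion follows from Theorem 3.1 and Lemma 2.1. For the second, take a Radon probability measure on $(X^*)^m$ and let $\mu$ be its first marginal. Apply Lemma 3.2 to the sets $\pm L_\alpha$ for all rational $\alpha>v(f,X)$. We obtain $y^*$ with $\mu(R(f)-y^*)=1$. □

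## 4. Convex Sets in Spaces without the Radon–Nikodým Property

Let $\kappa\in\mathbb N\cup\{\infty\}$. We say that $X$ has property $(P_\kappa)$ if there are a separable closed subspace $Y$, a set $C\in CCB(Y)$, a weak* compact set $\Omega\subseteq X^{**}$ and $\theta>0$ such that
$$\operatorname{ext}\widetilde C\subseteq\Omega\qquad\text{and}\qquad d(\operatorname{co}_k\Omega,Y)\ge\theta\quad\text{for all positive integers }k\le\kappa .$$

Schachermayer, Sersouri and Werner [14, Theorem 1.1] found, in every space without the RNP, a set $C\in CCB(X)$ with $d(\operatorname{ext}\widetilde C,X)>0$. See also [2, Section 5]. This is essentially the case $k=1$ of the next theorem. We need to control convex combinations of extreme points as well. The tools of the proof, approximate bushes and the distinction according to whether small weakly open sets exist, come from the structure theory of nondentable sets [3, 6, 11].

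**Theorem 4.1.** *If $X$ fails the RNP, then $X$ has $(P_k)$ for every $k\in\mathbb N$.*

**Proof.** We use a rooted tree in which each node has a finite nonempty set of children. The level of a node $t$ is $|t|$, and $s\ge t$ means that $s$ is $t$ or a descendant of $t$. We shall construct such a tree and a bounded family $(x_t)$ in $X$ with
$$d\big(x_t,\operatorname{co}\{x_s:s\text{ is a child of }t\}\big)\le2^{-|t|}.\tag{1}$$
Let $Y$ be the closed span of the family. Let $K_t$ be the weak* closed convex hull of $\{x_s:s\ge t\}$ in $X^{**}$, and put $K_\pi=\bigcap_{t\in\pi}K_t$ for each infinite branch $\pi$. We shall also arrange that, for some $\theta>0$,
$$\Big\|\sum_{i=1}^j\lambda_i\omega_i-y\Big\|\ge\theta\tag{2}$$
whenever $j\le k$, $\lambda\in\Delta_j$, $y\in Y$, and $\omega_i\in K_{\pi_i}$ for distinct branches $\pi_1,\dots,\pi_j$.

*Case 1. For some $K\in CCB(X)$ and $\rho>0$, all nonempty relatively weakly open subsets of $K$ have diameter greater than $2\rho$.*

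Put any point of $K$ at the root. We give children to one node at each step, finishing each level before starting the next. Suppose that $t$ is treated at step $n\geq1$. Let $F_n$ be the span of the points already chosen, and let $\varepsilon_n=2^{-n}\rho/8$. Take a finite set $W_n\subseteq S_{X^*}$ that contains all the functionals $h_s$ chosen at earlier steps and satisfies $\|z\|\le2\max_{h\in W_n}|h(z)|$ on $F_n$.

The point $x_t$ is in the weak closure of
$$\{x\in K:\|x-x_t\|>\rho,\ |h(x-x_t)|<\varepsilon_n\text{ for all }h\in W_n\}.$$
By Mazur's theorem we can choose finitely many points $x_s$ of this set so that (1) holds. For $z\in F_n$,
$$\|x_s-x_t-z\|\ge\max\{\rho-\|z\|,\ \|z\|/2-\varepsilon_n\}\ge\rho/4 .$$
Since $x_t\in F_n$, there is $h_s\in S_{X^*}$ vanishing on $F_n$ with $h_s(x_s)\ge\rho/4$. This completes step $n$.

Along a path in the tree, different increments are created at different steps. The functional $h_s$ vanishes on increments created before step $n$. It has modulus at most $\varepsilon_i$ on those created at a step $i>n$, and $\sum_{i>n}\varepsilon_i=\varepsilon_n$. Consequently
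$$h_s\ge\rho/4-\varepsilon_n\ \text{ on }K_s,\qquad |h_s|\le\varepsilon_n\ \text{ on }K_{t'}\quad\text{if }|t'|=|t|,\ t'\ne t .$$
In (2) we may assume $\lambda_1\ge1/k$. Let $s$ run along $\pi_1$. Its parent eventually lies on none of $\pi_2,\dots,\pi_j$. Also $h_s(y)\to0$, because $\bigcup F_n$ is dense in $Y$. This proves (2) with $\theta=\rho/(4k)$.

*Case 2. Every member of $CCB(X)$ has nonempty relatively weakly open subsets of arbitrarily small diameter.*

Choose $K\in CCB(X)$ and $\rho>0$ such that all slices of $K$ have diameter greater than $3\rho$. We need two facts about slices of $K$.

(a) *Given a slice $S$ and $\varepsilon>0$, some convex combination of slices contained in $S$ has diameter at most $\varepsilon$.*

Write $S=S(K,x^*,\delta)$ and $S'=S(K,x^*,\delta/2)$. Apply the hypothesis to the closure of $S'$ and intersect the resulting set with $S'$. This gives a nonempty relatively weakly open subset of $K$, contained in $S'$, of diameter at most $\varepsilon/2$. By Bourgain's lemma it contains a convex combination $\sum\lambda_iS_i$ of slices. The slices $S_i\not\subseteq S$ have total weight less than $1/2$, since otherwise the combination would contain a point outside $S'$. Discard them and renormalize the weights.

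(b) *Given slices $S_1,\dots,S_j$ with $j\le k$, a vector $\lambda\in\Delta_j$ and $y\in X$, there are slices $S_i'\subseteq S_i$ with $d(y,\sum\lambda_iS'_i)\ge\rho/k$.*

Assume $\lambda_1\ge1/k$. Let $H_i\subseteq X^{**}$ be defined by the same strict inequality as $S_i$. The sets $Z_i=H_i\cap\operatorname{ext}\widetilde K$ are nonempty by the Krein–Milman theorem.

We claim that no closed ball $B\subseteq X^{**}$ of radius $\rho$ contains $Z_1$. This is the Asplund–Namioka–Bourgain argument (see [7]). If $Z_1\subseteq B$, then
$$\widetilde K=\operatorname{co}\big((\widetilde K\cap B)\cup(\widetilde K\setminus H_1)\big).$$
Write $S_1=S(K,x^*,\delta)$. In such a decomposition, a point of $S(K,x^*,\varepsilon\delta)$ puts weight less than $\varepsilon$ on the second set. So this slice has diameter at most $2\rho+2\varepsilon\operatorname{diam}K$, which is impossible for small $\varepsilon$.

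Fix $z_i\in Z_i$ for $i\ge2$. By the claim there is $z_1\in Z_1$ with $\|\sum\lambda_iz_i-y\|>\lambda_1\rho$. This inequality persists on weak* neighbourhoods of the $z_i$, which we take inside the $H_i$. By Choquet's lemma these neighbourhoods contain weak* slices of $\widetilde K$. Their traces on $K$ prove (b).

We now attach a slice $S_t$ to every node, starting with $K$ at the root. Suppose that this has been done up to level $n$. For each $t$ of level $n$, apply (a) to $S_t$ with $\varepsilon=2^{-n}$. Attach the resulting slices to the children of $t$, and choose $x_t$ in their small convex combination. Then $x_t\in S_t$.

Take a finite $2^{-n}$-net $Y_n$ in the ball of radius $n$ of $\operatorname{span}\{x_t:|t|\le n\}$, and finite $2^{-n}$-nets in $\Delta_1,\dots,\Delta_k$. By finitely many applications of (b), shrink the slices of level $n+1$ until
$$d\Big(y,\sum_{i=1}^j\lambda_iS_{s_i}\Big)\ge\rho/k$$
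for all $j\le k$, all distinct nodes $s_1,\dots,s_j$ of that level, all $y\in Y_n$ and all $\lambda$ in the net of $\Delta_j$.

The points $x_s$ chosen at the next stage lie in $S_s$, so (1) holds. Moreover $K_s\subseteq\widetilde{S_s}$. By the Hahn–Banach theorem, the distance from a point of $X$ to a convex subset of $X$ equals its distance to the weak* closure. Letting $n\to\infty$ gives (2) with $\theta=\rho/k$.

*Conclusion in both cases.* Fix convex weights $\lambda_s$ on the children of each node that realize (1). Put $x_t^{|t|}=x_t$, and for $n>|t|$ put $x_t^n=\sum_s\lambda_sx_s^n$, the sum running over the children of $t$. Then $\|x_t^{n+1}-x_t^n\|\le2^{-n}$. The limits $y_t=\lim_nx^n_t$ lie in $Y\cap K_t$ and satisfy $y_t=\sum_s\lambda_sy_s$. Define
$$C=\overline{\operatorname{co}}\{y_t\},\qquad \Omega=\bigcap_n\overline{\{y_t:|t|\ge n\}}^{\,w^*}.$$
For every $n$, the set $C$ is the closed convex hull of $\{y_t:|t|\ge n\}$. Milman's theorem therefore gives $\operatorname{ext}\widetilde C\subseteq\Omega$.

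A point of $\Omega$ lies in some $K_t$ at every level, so by König's lemma it lies in some $K_\pi$. The sets $K_\pi$ are convex, so we may merge the terms of a convex combination that belong to the same branch. Now (2) gives $d(\operatorname{co}_k\Omega,Y)\ge\theta$. □

In two classical situations the same set works for every $k$.

**Proposition 4.2.** *If $X$ contains an isomorphic copy of $L_1[0,1]$ or $c_0$, then $X$ has $(P_\infty)$.*

**Proof.** The property is invariant under isomorphisms and passes from a closed subspace to the whole space. So it suffices to treat these two spaces.

In $Y=L_1[0,1]$, let $C$ be the set of probability densities. Then $\widetilde C$ is the state space of $L_\infty$, and its extreme points form the weak* compact set $\Omega$ of characters. For $w\in\operatorname{co}_k\Omega$ there are sets $A$ of arbitrarily small measure with $w(1_A)=1$. Hence $d(w,Y)\ge1$.

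For $c_0$, let $\Gamma$ be the countable set of pairs $(n,A)$, where $A$ is a union of at most $n$ cylinders of length $n$ in $\{0,1\}^{\mathbb N}$. Put $Y=c_0(\Gamma)$. The map $\Psi(\nu)=(\nu(A))_{(n,A)\in\Gamma}$ is affine and weak* continuous from the probability measures on $\{0,1\}^{\mathbb N}$ into $\ell_\infty(\Gamma)$. If $\nu$ has bounded density with respect to the fair coin-tossing measure, then $\Psi(\nu)\in Y$, since $n2^{-n}\to0$. Let $C$ be the norm closure of the set of these points.

Such measures are weak* dense, so $\widetilde C$ is the whole range of $\Psi$. Its extreme points lie in the image $\Omega$ of the Dirac measures. Each $w\in\operatorname{co}_k\Omega$ has infinitely many coordinates equal to $1$, so $d(w,Y)\ge1$. □

For the rest of this section assume $(P_\kappa)$. After translating and scaling, we have $0\in C\subseteq B_X$. Put $\eta=\theta/4$, and let $Y_0$ be a countable dense subset of $Y$. The sets $\operatorname{co}_k\Omega$ are weak* compact, so there is a sequence $(e_j)$ in $S_{X^*}$ such that
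$$\sup_j\,(w-y)(e_j)>3\eta\qquad\text{for all }y\in Y_0,\ w\in\operatorname{co}_k\Omega\text{ and integers }k\le\kappa.\tag{3}$$
Indeed, finitely many functionals suffice for each pair $(k,y)$.

For finite $J\subseteq\mathbb N$, put $E_Jz=(z(e_j))_{j\in J}$. For $|J|=k$ and rational $r>0$, let $M(J,r)$ be the set of averages
$$\frac{u_0+\dots+u_k}{k+1},\qquad u_0,\dots,u_k\in C,$$
for which $\operatorname{co}\{E_Ju_0,\dots,E_Ju_k\}$ contains a closed ball of radius $r$ in $\mathbb R^J$. Let $\mathcal M_k$ be the countable family of nonempty sets of this form.

**Lemma 4.3.** *Let $\emptyset\ne A\subseteq\eta B_X$, and suppose that $x^*$ attains its supremum on $\overline{C+A}$. For every positive integer $k\le\kappa$ there is $M\in\mathcal M_k$ with $\sigma_M(x^*)=\sigma_C(x^*)$.*

**Proof.** Write a maximizer as $x=c+a$ with $c\in\widetilde C$ and $a\in\widetilde A$. Then $c$ lies in the face
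$$F=\{z\in\widetilde C:z(x^*)=\sigma_C(x^*)\}.$$
Every functional vanishing on $Y$ vanishes at $c$, so $d(x,Y)\le\|a\|\le\eta$. Thus $\|c-y\|<3\eta$ for some $y\in Y_0$.

Define $E:X^{**}\to\mathbb R^{\mathbb N}$ by $Ez=(z(e_j))_j$. Suppose that the compact convex set $E(F)$ has dimension less than $k$. By the theorems of Minkowski and Carathéodory, $Ec$ is a convex combination of at most $k$ extreme points of $E(F)$. Each of them is the image of an extreme point of $F$, and hence of a point of $\Omega$. So $Ec=Ew$ for some $w\in\operatorname{co}_k\Omega$, contrary to (3).

It follows that $E_J(F)$ has nonempty interior for some $J$ with $|J|=k$. Choose a $k$-simplex in this interior, and a rational $r>0$ such that the simplex contains a ball of radius $r$. For each $\delta>0$, the face $F$ lies in the weak* closure of $S(C,x^*,\delta)$. A convex subset of $\mathbb R^J$ has the same interior as its closure, so our simplex lies in $E_J(S(C,x^*,\delta))$. Thus $M(J,r)$ meets $S(C,x^*,\delta)$ for every $\delta>0$. □

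Next we show that the conclusion of Lemma 4.3 is unlikely to hold even approximately. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables, and put
$$g=\sum_j2^{-j}\xi_je_j .$$
The series converges almost surely, and the law of $g$ is a Radon measure on $X^*$. The following estimate is a quantitative version of the fact that a convex function has $k$-dimensional subdifferentials only on a set of codimension $k$ [1, 15].

**Lemma 4.4.** *For each $M\in\mathcal M_k$ there is a constant $c_M$ such that, for all $y^*\in X^*$ and $\tau>0$,*
$$\mathbb P\big[(\sigma_C-\sigma_M)(y^*+g)<\tau\big]\le c_M\tau^k .$$

**Proof.** Let $M=M(J,r)$, and condition on the $\xi_j$ with $j\notin J$. Then $y^*+g$ has the form $z_a^*=z^*+\sum_{j\in J}a_je_j$, where $z^*$ is fixed and $a\in\mathbb R^J$ has a bounded density depending only on $J$. Let
$$Z=\{a\in\mathbb R^J:(\sigma_C-\sigma_M)(z_a^*)<\tau\}.$$
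For $a\in Z$, the image of $S_a=S(C,z_a^*,(k+1)\tau)$ under $E_J$ contains a closed ball of radius $r$. Call its centre $p(a)$, and note that $p(a)\in[-1,1]^J$.

Suppose that $a\ne a'$ lie in $Z$ and $|p(a)-p(a')|\le r$. Put $w=(a-a')/|a-a'|$. Choose $u\in S_a$ and $u'\in S_{a'}$ with $E_Ju=p(a)-rw$ and $E_Ju'=p(a')+rw$. Then
$$-2(k+1)\tau\le z_a^*(u-u')+z_{a'}^*(u'-u)=\langle a-a',E_J(u-u')\rangle\le-r|a-a'|.$$
Hence $|a-a'|\le2(k+1)\tau/r$.

Partition $[-1,1]^J$ into finitely many sets of diameter at most $r$. Their preimages under $p$ cover $Z$ and have diameter at most $2(k+1)\tau/r$. Their number depends only on $k$ and $r$, and the estimate follows. □

For $m\in\mathbb N$, let $G=(g_1,\dots,g_m)$ be the random element of $L(X,\mathbb R^m)$ whose coordinates are independent copies of $g$.

**Lemma 4.5.** *For each $n\in\mathbb N$ there is $D_n\in CCB(X)$ with $C\subseteq D_n\subseteq2B_X$ such that the open cone $O_n=\{x^*:\sigma_{D_n}(x^*)>\sigma_C(x^*)\}$ has the following properties.*

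(i) *It contains every nonzero functional that attains its supremum on a set $\overline{C+A}$ with $\emptyset\ne A\subseteq\eta B_X$.*

(ii) *If $m\le\min\{n,\kappa\}$, $T_0\in L(X,\mathbb R^m)$ and $T=T_0+G$, then*
$$\mathbb P\big[\|T\|<n\text{ and }T^*(\mathbb R^m)\cap O_n\ne\emptyset\big]\le2^{-n}.$$

**Proof.** Put $k=\min\{n,\kappa\}$. There is a constant $a_k$ such that, for $m\le k$ and $0<\delta\le1$, the unit sphere of $\mathbb R^m$ has a $\delta$-net with at most $a_k\delta^{1-k}$ points. Choose $\delta_M\in(0,1]$ with
$$\sum_{M\in\mathcal M_k}a_kc_M(3n)^k\delta_M\le2^{-n},$$
and define
$$D_n=\overline{\operatorname{co}}\Big(C\cup\bigcup_{M\in\mathcal M_k}(M+\delta_MB_X)\Big).$$
Then $x^*\in O_n$ if and only if $(\sigma_C-\sigma_M)(x^*)<\delta_M\|x^*\|$ for some $M\in\mathcal M_k$. So (i) follows from Lemma 4.3.

On the event in (ii), there are $M$ and a unit vector $\lambda$ with $(\sigma_C-\sigma_M)(T^*\lambda)<n\delta_M$. The function $\sigma_C-\sigma_M$ is $2$-Lipschitz. Hence $(\sigma_C-\sigma_M)(T^*\lambda')<3n\delta_M$ for some $\lambda'$ in a fixed $\delta_M$-net of the sphere. For each unit vector $\lambda'$, the functional $G^*\lambda'$ has the same law as $g$. By Lemma 4.4, the probability is at most
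$$\sum_Ma_k\delta_M^{1-k}\,c_M(3n\delta_M)^k\le2^{-n}.\qquad\square$$

## 5. Discontinuity of the Value Function

We now assemble the sublevel sets of the objective function. At each positive rational height, one small summand $C$ is replaced by some $D_n$. By Lemma 4.5(i), these replacements are enough to make the function continuous. By Lemma 4.5(ii), almost every $T$ detects only finitely many of them.

**Theorem 5.1.** *Let $X$ have $(P_\kappa)$. There is a nonnegative $f\in Q(X)$, bounded on bounded sets, such that for each positive integer $m\le\kappa$ and almost every $T\in L(X,\mathbb R^m)$ the following hold.*

(i) *$v_T$ is a step function.*

(ii) *$f$ attains its infimum on $T^{-1}(b)$ for every $b\in T(X)$.*

(iii) *$T(\operatorname{lev}(f,\alpha))$ is open in $T(X)$ for every $\alpha\ge0$.*

**Proof.** Enumerate the positive rationals as $\alpha_1,\alpha_2,\dots$, and put $\varepsilon_n=2^{-n-2}\eta$. For $\alpha\ge0$, let $D_n^\alpha=D_n$ if $\alpha_n\le\alpha$, and $D_n^\alpha=C$ otherwise. Define
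$$L_\alpha=\overline{(1+\lfloor\alpha\rfloor)\big(C+\tfrac\eta2B_X\big)+\sum_n\varepsilon_nD_n^\alpha}\ \in CCB(X).$$
The infinite sum contains $0$ and lies in $\frac\eta2B_X$. Therefore
$$L_\alpha=(1+\lfloor\alpha\rfloor)\,\overline{C+A_\alpha}\qquad\text{with}\quad\tfrac\eta2B_X\subseteq A_\alpha\subseteq\eta B_X.\tag{4}$$
The support function of $L_\alpha$ is
$$\sigma_\alpha=(1+\lfloor\alpha\rfloor)\big(\sigma_C+\tfrac\eta2\|\cdot\|\big)+\tfrac\eta4\sigma_C+\sum_{\alpha_n\le\alpha}\varepsilon_n(\sigma_{D_n}-\sigma_C).\tag{5}$$
At each $x^*$, this is nondecreasing and right-continuous in $\alpha$. Hence the sets $L_\alpha$ increase and $L_\alpha=\bigcap_{\beta>\alpha}L_\beta$. By (4) they cover $X$, so we may define
$$f(x)=\min\{\alpha\ge0:x\in L_\alpha\}.$$
Then $\operatorname{lev}(f,\alpha)=L_\alpha$ for $\alpha\ge0$. Thus $f$ is quasi-convex, inf-bounded and lower semicontinuous. By (4), $f(x)\le2\|x\|/\eta$.

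We claim that
$$L_\alpha\subseteq\operatorname{int}L_\beta\qquad(0\le\alpha<\beta).\tag{6}$$
Suppose that $x\in L_\alpha\setminus\operatorname{int}L_\beta$. Since $L_\beta$ has nonempty interior, there is $x^*\ne0$ with $x^*(x)=\sigma_\beta(x^*)$. Then $x^*$ attains its supremum on $L_\alpha$, and $\sigma_\alpha(x^*)=\sigma_\beta(x^*)$. By (4) and Lemma 4.5(i), $x^*$ belongs to every $O_n$. Some $\alpha_n$ lies in $(\alpha,\beta]$, so (5) gives $\sigma_\alpha(x^*)<\sigma_\beta(x^*)$. This contradiction proves (6).

By (6), the sets $\{f<\beta\}=\bigcup_{0\le\alpha<\beta}L_\alpha$ are open. Hence $f$ is continuous.

Fix $m\le\kappa$. Let $\mathcal N$ be the set of $T\in L(X,\mathbb R^m)$ for which $T^*(\mathbb R^m)$ meets infinitely many $O_n$. It is a $G_\delta$ set. Lemma 4.5(ii) and the Borel–Cantelli lemma give $\mathbb P[T_0+G\in\mathcal N]=0$ for every $T_0$. So $\mathcal N$ is Haar null.

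Let $T\notin\mathcal N$. List the nonnegative integers, together with the finitely many $\alpha_n$ for which $T^*(\mathbb R^m)$ meets $O_n$, as $0=\gamma_0<\gamma_1<\cdots$. By (5), the restriction of $\sigma_\alpha$ to $T^*(\mathbb R^m)$ is the same for all $\alpha\in[\gamma_i,\gamma_{i+1})$. For these $\alpha$, the convex sets $T(L_\alpha)$ have the same closure, and hence the same interior $U_i$ relative to $T(X)$.

If $\gamma_i\le\alpha<\beta<\gamma_{i+1}$, then (6) and the openness of $T:X\to T(X)$ give
$$U_i\subseteq T(L_\alpha)\subseteq T(\operatorname{int}L_\beta)\subseteq U_i .$$
Thus $T(L_\alpha)=U_i$ throughout $[\gamma_i,\gamma_{i+1})$, which proves (iii).

Put $U_{-1}=\emptyset$. For $b\in U_i\setminus U_{i-1}$, the set $T^{-1}(b)$ meets $L_{\gamma_i}$ and meets no $L_\alpha$ with $\alpha<\gamma_i$. So $v_T(b)=\gamma_i$, and this value is attained. By (4), each bounded subset of $T(X)$ lies in some $U_i$. This proves (i) and (ii). □

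Together with Section 3, the construction yields our main result.

**Theorem 5.2.** *For a nonzero real Banach space $X$ and $m\in\mathbb N$, the following are equivalent.*

(i) *$X$ fails the RNP.*

(ii) *There is $f\in Q(X)$ such that $v_T$ is a step function for almost every $T\in L(X,\mathbb R^m)$.*

(iii) *There is $f\in Q(X)$ such that $v_{x^*}$ is discontinuous for almost every $x^*\in X^*$.*

(iv) *There is $f\in Q(X)$ such that, for almost every $x^*$, the function $v(f,\cdot)$ is discontinuous in the Attouch–Wets topology on $CC(X)$ at some hyperplane $H(x^*,t)$.*

(v) *Statement (iv) holds with the slice topology in place of the Attouch–Wets topology.*

*If $X$ contains an isomorphic copy of $c_0$ or $L_1[0,1]$, one function satisfies (ii) for all $m$.*

**Proof.** Theorems 4.1 and 5.1 give (i) ⇒ (ii). Their case $m=1$, together with Lemma 2.1, gives (i) ⇒ (iii). The implications (iii) ⇒ (iv) ⇒ (v) follow from the remarks on topologies in Section 2.

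Suppose that $X$ has the RNP and $f\in Q(X)$. Theorem 3.3 excludes (ii). It also shows that $R(f)$ is not Haar null, so Theorem 3.1 excludes (v).

The last assertion follows from Proposition 4.2 and Theorem 5.1. □

Thus reflexivity decides whether a discontinuity can occur [8], while the RNP decides whether discontinuities can occur in almost every direction. In $\ell_1$, for instance, the first is possible and the second is not. By Theorem 3.3, the full set of maps in (ii) is necessarily meagre. Quasi-convexity cannot be replaced by convexity, since a convex member of $Q(X)$ always has an Attouch–Wets continuous value function (see the discussion following Theorem 4.3 in [8]).

The construction also has a purely geometric consequence.

**Corollary 5.3.** *Let $m\in\mathbb N$. A nonzero real Banach space $X$ fails the RNP if and only if there is $L\in CCB(X)$ with nonempty interior such that $T(L)$ is open in $T(X)$ for almost every $T\in L(X,\mathbb R^m)$.*

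**Proof.** If $X$ fails the RNP, take $L=\operatorname{lev}(f,0)$ in Theorem 5.1. Conversely, if $T(L)$ is open in $T(X)$, then no nonzero coordinate of $T$ attains its supremum on $L$. Under the RNP, Lemma 3.2 applied to first marginals shows that this cannot hold for almost every $T$. □

Corollary 5.3 may be compared with the theorem of Bourgain and Stegall that the support functionals of a separable nondentable member of $CCB(X)$ form a meagre set [7, Theorem 3.5.5]. When $X^*$ is separable, a set $C$ whose support functionals are Haar null can already be obtained from [14]. Indeed, $\sigma_C$ is then Gâteaux differentiable almost everywhere, and its derivatives are extreme points of $\widetilde C$. That argument does not cover nonseparable duals or $m\ge2$. Nor does non-attainment alone give Theorem 5.1, which requires nested sets as in (6) with identical images. A related conflict between category and measure, for Fréchet differentiability of norms on Hilbert space, was found in [13].

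In Theorem 4.1 the constant $\theta$ depends on $k$. We do not know whether every space without the RNP carries a single function satisfying Theorem 5.2(ii) for all $m$.
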